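\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A short proof of the early termination theorem for the distributed biased min-consensus protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distributed biased min-consensus (DBMC) protocol can compute shortest paths by a prescribed deadline, using a gain that diverges at that deadline. Huang, Zhou and Mo~\cite{HZM} gave an explicit earlier time at which every node already selects a correct next hop. Their theorem assumes overestimated initial states and continuous edge-weight disturbances that are small relative to the gap between optimal and suboptimal routes. We give a short, self-contained proof, in which one elementary comparison lemma traps the state between a constant vector and an explicit barrier. The same argument yields a weaker sufficient condition for correct termination. As the original proof also requires, the gap must count routes that revisit a node; an example shows that the theorem is false otherwise.
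\end{abstract}

\section{Introduction}
In a weighted graph, the distances to a set of source nodes are characterized by Bellman's equation~\cite{Bellman}. The distributed biased min-consensus (DBMC) protocol of Zhang and Li~\cite{ZL} turns this equation into a dynamical system: each node moves its estimate toward the best value offered by a neighbor. Routes are read off by following the neighbors that make the best offers.

The stability of DBMC has been studied in both discrete and continuous time. Ultimate bounds under persistent perturbations are available for the discrete iteration~\cite{MDB}. The continuous protocol is globally asymptotically stable~\cite{ZL}, and it converges exponentially from overestimated initial states~\cite{MY}. Mo et al.~\cite{MW} obtained convergence by a prescribed deadline through a gain that diverges there. More recently, Mo, Qin and Dasgupta~\cite{MQD} treated more general path costs and removed the singularity by changing the feedback law, with edge weights fixed in time.

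The closest work to ours is that of Huang, Zhou and Mo~\cite{HZM}, who allow disturbed weights and stop the protocol while the gain is finite. Their main result \cite[Theorem~3]{HZM} gives a stopping time at which all selected routes are shortest paths, provided that the initial states are overestimates and the disturbances are small relative to the path length gap. Their proof, the only one we know, treats the two sides of the state error separately. The upper bound comes from an induction along shortest paths, whose iterated integrals produce powers of logarithms that are then estimated by Stirling's formula. The lower bound uses an auxiliary protocol and a lemma of~\cite{MW} that rests on Clarke's generalized derivative.

We obtain both bounds from a single comparison lemma, proved by looking at one maximum point. The main observation is that a barrier which grows geometrically with the number of hops to the sources can be checked by direct substitution. The induction, the integrals, Stirling's formula, the auxiliary protocol and the nonsmooth calculus are then unnecessary. We recover the stopping time of~\cite{HZM} for its entire parameter range, as a consequence of a weaker sufficient condition. We use the gap exactly as the proof in~\cite{HZM} does, which means that routes revisiting a node are counted (Remark~\ref{re:gap}).

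The tools have clear precedents. The comparison lemma is a case of the classical theorem of M\"uller and Kamke~\cite{Muller,Kamke}, and a node of extremal error is also examined in \cite[Lemmas~2--4]{MW}. Weighting the nodes is familiar from weighted maximum norms in dynamic programming~\cite{BT}. The decay rate of our barrier occurs in \cite[Lemma~9]{MW} and \cite[Lemma~4]{HZM}. The graph with lowered weights and the final comparison of two offers are taken from~\cite{HZM}. Our contribution is the explicit barrier for the disturbed system and the short argument it permits.

Section~\ref{sec:pre} fixes the model, and Section~\ref{sec:main} contains the whole proof. Section~\ref{sec:ex} gives three examples, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Graph Theory}
Let $G=(V,E)$ be a finite directed graph without self-loops, with weights $w_{ij}>0$ and out-neighbor sets $\mathcal N_i=\{j:(i,j)\in E\}$. The nodes are partitioned into two nonempty sets, the sources $S_1$ and the remaining nodes $S_2$. Inequalities between vectors are componentwise.

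\begin{assumption}\label{ass:graph}
The set $S_1$ is reachable from every node.
\end{assumption}

The distance $p_i$ from $i$ to $S_1$ vanishes on $S_1$ and satisfies
\begin{equation}\label{eq:bellman}
p_i=\min_{j\in\mathcal N_i}\{p_j+w_{ij}\},\qquad i\in S_2.
\end{equation}

\begin{definition}
The minimizers in \eqref{eq:bellman} form the set $\mathcal P_i$ of true parents of $i$. The effective diameter $\mathcal D(G)$ is the largest number of nodes on a shortest path from a node to $S_1$.
\end{definition}

Write $D=\mathcal D(G)\ge2$, and let $\ell_i\le D-1$ be the least number of edges on a shortest path from $i$ to $S_1$. For $i\in S_2$, the next node $k$ on such a path satisfies
\begin{equation}\label{eq:parent}
p_i=p_k+w_{ik},\qquad \ell_k=\ell_i-1 .
\end{equation}

\subsection{Problem Statement}
Fix $T_s>0$, $\gamma>0$ and $h>-1/2$. For $0\le t<T_s$, put
\[
\eta(t)=\gamma+\frac{2h+2}{T_s-t},\qquad
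\phi(t)=e^{\gamma t}\Big(\frac{T_s}{T_s-t}\Big)^{2h+2},
\]
so that $\eta>0$, $\phi(0)=1$ and $\dot\phi=\eta\phi$. With disturbed weights $w_{ij}(t)=w_{ij}+u_{ij}(t)$, the protocol studied in~\cite{HZM} is
\begin{equation}\label{eq:dbmc}
\dot x_i=
\begin{cases}
0,& i\in S_1,\\
\eta(t)F_i(t,x),& i\in S_2,
\end{cases}
\end{equation}
where
\begin{equation}\label{eq:F}
F_i(t,x)=\min_{j\in\mathcal N_i}\{x_j-x_i+w_{ij}(t)\}.
\end{equation}

\begin{assumption}\label{ass:init}
We have $x(0)\ge p$, with $x_i(0)=0$ on $S_1$.
\end{assumption}

\begin{assumption}\label{ass:dist}
Each $u_{ij}$ is continuous and satisfies $-u_{ij}^-\le u_{ij}(t)\le u^+$, for constants with $u^+\ge0$, $0\le u_{ij}^-\le u^-$ and $u_{ij}^-<w_{ij}$.
\end{assumption}

The right-hand side of \eqref{eq:dbmc} is continuous, and it is globally Lipschitz in $x$ on compact subintervals of $[0,T_s)$. Hence there is a unique continuously differentiable solution on $[0,T_s)$. We write $e_i(t)=x_i(t)-p_i$ and $\chi_0=\max_i e_i(0)\ge0$.

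Lowering each weight to $w_{ij}-u_{ij}^->0$ gives a graph $G^-$. Its distance vector is denoted by $p^-$, and $D^-=\mathcal D(G^-)$.

\begin{definition}
The current parents of $i\in S_2$ at time $t$ are the nodes $j\in\mathcal N_i$ with the smallest offer $x_j(t)+w_{ij}(t)$. The protocol correctly identifies the shortest paths at time $t$ if, for each $i\in S_2$, all current parents lie in $\mathcal P_i$.
\end{definition}

\section{Main Results}\label{sec:main}
Assumptions~\ref{ass:graph}--\ref{ass:dist} are in force in this section, and $q>1$ is arbitrary.

\subsection{Error Bounds by Comparison}
We begin with the comparison lemma.

\begin{lemma}\label{lem:comp}
Let $y,z:[0,T_s)\to\mathbb R^V$ be differentiable, with $y(0)\le z(0)$ and with $y_i\le z_i$ at all times for $i\in S_1$. If
\[
\dot y_i\le\eta F_i(t,y),\qquad \dot z_i\ge\eta F_i(t,z)\qquad(i\in S_2),
\]
then $y\le z$ on $[0,T_s)$.
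\end{lemma}

\begin{proof}
Otherwise, for some $T<T_s$, the function $e^{-t}(y_i(t)-z_i(t))$ has a positive maximum on $V\times[0,T]$. A maximizer $(i,t)$ has $i\in S_2$ and $t>0$. The left derivative in $t$ is nonnegative there, so $\dot y_i-\dot z_i\ge y_i-z_i>0$. But maximality in $i$ gives $y_j-y_i\le z_j-z_i$ for all $j$. Hence $F_i(t,y)\le F_i(t,z)$ and $\dot y_i\le\dot z_i$, a contradiction.
\end{proof}

The barrier is built from the functions
\[
r_\ell(t)=\chi_0\,q^{\ell-1}\phi(t)^{1/q-1},\qquad \ell=0,1,\dots,
\]
which are chosen so that
\begin{equation}\label{eq:r}
\dot r_\ell=\eta\,(1/q-1)\,r_\ell=\eta\,(r_{\ell-1}-r_\ell).
\end{equation}

\begin{lemma}\label{lem:err}
For all $i\in V$ and $t\in[0,T_s)$,
\[
-(D^--1)u^-\le e_i(t)\le \ell_iu^++r_{\ell_i}(t).
\]
\end{lemma}

\begin{proof}
Bellman's equation in $G^-$ gives $F_i(t,p^-)\ge0$ on $S_2$. Since $p^-\le p\le x(0)$, Lemma~\ref{lem:comp} yields $p^-\le x(t)$. A shortest path from $i$ to $S_1$ in $G^-$ has at most $D^--1$ edges, each at most $u^-$ longer in $G$. Thus $p_i\le p_i^-+(D^--1)u^-$, and the lower bound follows.

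For the upper bound, let $z_i=p_i+\ell_iu^++r_{\ell_i}$. Then $z_i\ge0=x_i$ on $S_1$, and $z_i(0)\ge p_i+\chi_0\ge x_i(0)$ on $S_2$. For $i\in S_2$ and $k$ as in \eqref{eq:parent}, identity \eqref{eq:r} gives
\begin{align*}
\eta F_i(t,z)&\le\eta\,(z_k-z_i+w_{ik}+u^+)\\
&=\eta\,(r_{\ell_i-1}-r_{\ell_i})=\dot z_i .
\end{align*}
Lemma~\ref{lem:comp} yields $x\le z$.
\end{proof}

\subsection{Path Identification under Early Termination}
To pass from errors to routes, we need the path length gap.

\begin{assumption}\label{ass:gap}
The constant $\zeta>0$ satisfies
\begin{equation}\label{eq:gap}
p_j+w_{ij}-p_i\ge\zeta\qquad(i\in S_2,\ j\in\mathcal N_i\setminus\mathcal P_i).
\end{equation}
\end{assumption}

\begin{remark}\label{re:gap}
In~\cite{HZM}, $\zeta$ is described as the least gap between the shortest and second shortest path lengths, and it enters the proof only through \eqref{eq:gap}, which is inequality~(19) there. This inequality does follow when competing routes may revisit a node, since the edge $(i,j)$ followed by a shortest path from $j$ is a suboptimal route of length $p_j+w_{ij}$. It holds in both cases named in~\cite{HZM}: unit weights with $\zeta=1$, and weights having $d$ decimal places with $\zeta=10^{-d}$. If the gap counts only paths with distinct nodes, the termination theorem itself fails (Example~\ref{ex:gap}).
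\end{remark}

Part (b) of the following theorem is \cite[Theorem~3]{HZM}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:graph}--\ref{ass:gap}, the protocol \eqref{eq:dbmc} correctly identifies the shortest paths at time $t_s\in[0,T_s)$ in each of the following cases.

\emph{(a)} The time $t_s$ satisfies
\begin{equation}\label{eq:new}
D^-u^-+(D-1)u^++\chi_0q^{D-3}\phi(t_s)^{1/q-1}<\zeta .
\end{equation}

\emph{(b)} With $u_g=\max\{(D^--1)u^-,(D-1)u^+\}$, the margin $\delta=(\zeta-u^--u^+)/2-u_g$ is positive, and
\begin{equation}\label{eq:old}
t_s\ge T_s\bigg(1-\Big(\frac{\delta}{\chi_0Q}\Big)^{1/\kappa}\bigg),
\end{equation}
where $Q=(q^{D-1}-1)/(q-1)$ and $\kappa=(2h+2)(1-1/q)$. For $\chi_0=0$, condition \eqref{eq:old} is read as no restriction.
\end{theorem}

\begin{proof}
(a) Let $j$ be a current parent of $i\in S_2$ at time $t_s$, and take $k$ as in \eqref{eq:parent}, so that $\ell_k\le D-2$. The offer of $j$ is at most that of $k$. By Lemma~\ref{lem:err},
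\begin{align*}
p_j+w_{ij}-p_i&\le e_k(t_s)-e_j(t_s)+u^++u^-\\
&\le D^-u^-+(D-1)u^++r_{D-2}(t_s)<\zeta .
\end{align*}
Hence $j\in\mathcal P_i$ by \eqref{eq:gap}.

(b) The first two terms of \eqref{eq:new} sum to at most $2u_g+u^-\le\zeta-2\delta$. Since $q^{D-3}\le1+q+\dots+q^{D-2}=Q$, the third is at most $\chi_0Q(1-t_s/T_s)^\kappa$, which is at most $\delta$ by \eqref{eq:old}. So \eqref{eq:new} holds.
\end{proof}

\section{Examples}\label{sec:ex}
The proof above does not depend on the following examples. The first compares the two stopping rules. The other two concern the hypotheses and are verified in the Appendix.

\begin{example}
The 13-node simulation in~\cite{HZM} has $h=12$, $T_s=5$, $\gamma=2$, $\zeta=1$, $u^\pm=0.03$ and $q=3$. With the bounds $D,D^-\le13$ and $\chi_0\le12$, formula \eqref{eq:old} reproduces the stopping time $3.1445$ reported there. With the same bounds, \eqref{eq:new} holds once
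\[
\ln\phi(t_s)>\tfrac32\ln(48\cdot3^{10})\approx22.29 .
\]
As $\ln\phi(2.45)\approx22.41$, one may stop at $t_s=2.45$.
\end{example}

\begin{example}\label{ex:sharp}
If $D^-u^-+(D-1)u^+<\zeta$, then Theorem~\ref{thm:main}(a) applies to all $t_s$ close to $T_s$. This threshold cannot be raised in general. Join nodes $a$ and $b$ to a single source by otherwise disjoint paths of $m\ge1$ edges each, and add the edge $(a,b)$. Take unit weights and $u_{ij}^-=u^-<1$, so that $\zeta=1$ and $D=D^-=m+1$. If $D^-u^-+(D-1)u^+>1$, an admissible constant disturbance makes identification fail at all times close to $T_s$.
\end{example}

\begin{example}\label{ex:gap}
Let $V=\{0,1,2\}$ and $S_1=\{0\}$, with four edges of weights $w_{10}=w_{12}=w_{21}=1$ and $w_{20}=102$. The paths to the source with distinct nodes have lengths $1$ and $103$ from node~1, and $2$ and $102$ from node~2. Their least gap is $100$, whereas \eqref{eq:gap} requires $\zeta\le2$.

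Take $x(0)=(0,1,3)$, $u^-=0$, $u^+=4$ and $q=2$. Using $\zeta=100$ would give $\delta=40$ and $\chi_0Q=3$, so \eqref{eq:old} would allow every stopping time. Yet for each $t_s\in(0,T_s)$, some admissible disturbance makes identification fail at $t_s$.
\end{example}

\section{Conclusion}\label{sec:con}
The early termination theorem of~\cite{HZM} follows from one comparison lemma and the identity \eqref{eq:r}. The logarithmic error bounds developed there are not needed for this purpose. Under Assumptions~\ref{ass:graph}--\ref{ass:gap}, the argument also gives the weaker sufficient condition \eqref{eq:new}, whose disturbance threshold is sharp on the graphs of Example~\ref{ex:sharp}. We do not claim that the resulting stopping time is the earliest possible.

\appendix

\textbf{Verification of Example~\ref{ex:sharp}:} Set the disturbance to $u^+$ on the $m$-edge path from $a$, and to $-u^-$ on all other edges. Each non-source node other than $a$ has a single out-neighbor, which is not $a$. In the time variable $\tau=\ln\phi(t)$, the states of these nodes therefore obey a triangular linear system with diagonal entries $-1$ and constant input. Since $\tau\to\infty$ as $t\to T_s$, each such state tends to the disturbed length of its path.

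The offer to $a$ from its true parent thus tends to $m(1+u^+)$, while the offer from $b\notin\mathcal P_a$ tends to $(m+1)(1-u^-)$. The second limit is smaller exactly when $(m+1)u^-+mu^+>1$.

\textbf{Verification of Example~\ref{ex:gap}:} Fix $0<\varepsilon<t_s$. Let $u_{10}$ vanish until $t_s-\varepsilon$, rise linearly to $4$ at $t_s$, and stay constant afterwards. Let the other disturbances be zero. Until $t_s-\varepsilon$, the solution is $x_1=1$ and $x_2=2+1/\phi\le3$.

Lemma~\ref{lem:err}, which does not use Assumption~\ref{ass:gap}, bounds the states independently of $\varepsilon$. Hence $\dot x_2$ is bounded on $[0,t_s]$ independently of $\varepsilon$, and $x_2(t_s)<4$ for small $\varepsilon$. At time $t_s$, node~1 then receives the offer $5$ from the source and a smaller offer from node $2\notin\mathcal P_1$.

\end{document}
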